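\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{O}}

\title{Online Differentially Private Facility Location and Clustering\\ without Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the price of differential privacy (DP) in online facility location and clustering when no additive error is allowed. The algorithm privately publishes a map from locations to centers at each step, each client is irrevocably served by the current map, and only the centers that serve someone are paid for.

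For $n$ steps in an $n$-point metric and constant $\eps$, the optimal competitive ratio of private facility location is $\Theta(\log n/\sqrt{\log\log n})$, against $\Theta(\log n/\log\log n)$ without privacy. We also find the tight dependence on $\eps$ and on the size of the metric. In $\R^d$, with no bound on the diameter, the optimal ratio is $\tilde\Theta(d^{1/3})$ for pure-DP and $\tilde\Theta(d^{1/4})$ for approximate-DP. For Euclidean $k$-median and $k$-means, we obtain the optimal trade-off between the approximation ratio and the number of centers used, up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} requires that no single record has much influence on what an algorithm publishes. In optimization, this protection is usually paid for with an additive error, which can be far larger than the optimum itself.

We study two basic clustering problems. In \emph{facility location}, we open a set of centers, pay an opening cost for each, and pay the distance from every client to its center. In \emph{$(k,p)$-clustering}, we compete with the best $k$ centers for the sum of $p$th powers of these distances; $p=1$ is $k$-median and $p=2$ is $k$-means. In the online versions, each client must be assigned when it arrives. Meyerson~\cite{Mey01} introduced online facility location, and Fotakis~\cite{Fot08} showed that its competitive ratio is $\Theta(\log n/\log\log n)$. Meyerson's algorithm also underlies many streaming and online algorithms for $(k,p)$-clustering~\cite{COP03,LSS16}.

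\paragraph{DP Online Clustering.}
Private algorithms that maintain $k$ centers over a stream are given in~\cite{EMZ23,DHS24,CDG+26,Dyn26}. Our starting point is the work of Cohen et al.~\cite{CDG+26}, who make Meyerson's sampling procedure private. For points in a ball of diameter $\Delta$ in $\R^d$, they achieve a constant ratio with additive error $\tO(k^{2.5}\sqrt d\,\Delta^p/\eps)$. Such a guarantee says little when the clusters are tight compared with $\Delta$. It is natural to ask whether Meyerson's original guarantee, a purely multiplicative one, has a private counterpart.

\paragraph{Purely Multiplicative Guarantees.}
If the open centers must be listed, the answer is no: Gupta et al.~\cite{GLMRT10} proved that the ratio is then $\Omega(\sqrt N)$ on $N$-point metrics, even offline. They proposed the \emph{super-set output} model, in which the algorithm publishes a map that sends every possible location to a center, and pays only for the centers that actual clients use. For static facility location in this model, a line of work~\cite{GLMRT10,EGLW19,CEF+22} gives ratio $O(\log N/\sqrt\eps)$ through tree embeddings. Manurangsi~\cite{Man24} proved a lower bound of $\Omega(\min\{\log N/\log\log N,\sqrt{\log N/\eps}\})$. We know of no earlier result for the online problem, or for its dependence on the Euclidean dimension.

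\subsection{Our Contributions}

Our first result settles private online facility location in general metrics, up to a constant factor.

\begin{theorem}[Informal version of Theorem~\ref{thm:metric}]
For streams of length $n$ in $n$-point metrics and $n^{-1/5}\le\eps\le1$, the optimal competitive ratio of $\eps$-DP online facility location is
\[
\Theta\left(\frac{\log n}{\sqrt{\eps\,\log\left((\log n)/\eps\right)}}\right).
\]
The algorithm runs in polynomial time and allows arbitrary opening costs. The lower bound holds for uniform costs and $(\eps,1/n)$-DP.
\end{theorem}

Thus, for constant $\eps$, privacy costs a factor of $\Theta(\sqrt{\log\log n})$. The formal theorem also gives the tight ratio when the metric is much larger than the stream.

Our second result concerns all of $\R^d$. It shows that the usual additive error of private clustering can be exchanged for multiplicative losses, and it determines the rate of exchange.

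\begin{theorem}[Informal version of Theorem~\ref{thm:euclid} and Corollary~\ref{cor:fl}]
For each $C\in[1,\sqrt d]$, there is a DP online $(k,p)$-clustering algorithm with ratio $\tO(C^p)$ and no additive error. It uses $\tO(k\sqrt d/(\eps C))$ centers under approximate-DP and $\tO(kd/(\eps C^2))$ centers under pure-DP. Both trade-offs are optimal up to polylogarithmic factors for $C$ up to $\sqrt d/\mathrm{polylog}(d/\eps)$. For facility location with uniform costs, the optimal ratios are $\tilde\Theta(d^{1/4}/\sqrt\eps)$ and $\tilde\Theta((d/\eps)^{1/3})$, respectively.
\end{theorem}

The approximate-DP algorithm runs in polynomial time; we make no such claim for the pure-DP one. The Euclidean lower bounds hold even offline. Since we publish maps and use more than $k$ centers, our clustering guarantee is of a different kind from that of~\cite{CDG+26} and does not subsume it. Table~\ref{tab} summarizes the results for facility location.

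\begin{table}[t]
\centering
\caption{Ratios for facility location with constant $\eps$. All private results are in the super-set output model and have no additive error.}
\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Space} & \textbf{Setting} & \textbf{Ratio} & \textbf{Reference}\\
\midrule
$n$ points & online, non-private & $\Theta(\log n/\log\log n)$ & \cite{Mey01,Fot08}\\
$n$ points & static, pure-DP & $O(\log n)$, $\Omega(\sqrt{\log n})$ & \cite{CEF+22,Man24}\\
\midrule
$n$ points & online, pure- or approximate-DP & $\Theta(\log n/\sqrt{\log\log n})$ & Theorem~\ref{thm:metric}\\
$\R^d$ & online, pure-DP & $\tilde\Theta(d^{1/3})$ & Corollary~\ref{cor:fl}\\
$\R^d$ & online, approximate-DP & $\tilde\Theta(d^{1/4})$ & Corollary~\ref{cor:fl}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Voting for Centers.}
Meyerson's algorithm opens a center at a sampled client, which reveals that client. In our algorithm a sampled client only casts a vote. Every location has a \emph{level}, and higher levels offer closer centers. A client is served at its current level and votes for a \emph{menu} of sites at the next one. A site with enough votes becomes available. The menus are built from exponential shifts~\cite{MPX13,Fil20}, which we apply to the logarithm of distance plus amortized opening cost. Nearby clients then vote for a common site, while the menus remain small enough for false alarms to be rare.

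\paragraph{Hiding Clients in Time.}
Let $\tau=(\ln n)/\eps$. We show that $\Omega(\tau)$ clients can be scheduled so that, when they arrive, the algorithm behaves much as it does on the empty stream. The schedule follows a random path in a binary tree over time. It is related to the continual observation lower bounds of~\cite{DNPR10,CLNSS24}, but we need to control the outputs at the arrival times alone, and only on average. We combine it with graphs of large girth, as used in~\cite{Man24}. A map that moves clients far is bad for $\tau$ clients at one vertex. A map that keeps them near is bad for clients spread over the neighbors of a vertex. Balancing these two cases gives the ratio.

\paragraph{Euclidean Space.}
Here the main question is how many points are needed to locate a cluster to within $C$ times its diameter. Under approximate-DP, a noisy mean needs about $\sqrt d/(\eps C)$. Under pure-DP, no center can be named in an unbounded space. However, each client already knows its own position, so we publish only a hash of the center, of about $d/C^2$ bits, and let the clients decode it. The lower bounds show that with fewer points, it is unlikely that even two clients agree on a nearby center.

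\section{Preliminaries}

Let $(U,\dist)$ be a metric space with public opening costs $f_u>0$, and write $f(V)=\sum_{u\in V}f_u$. A \emph{stream} is a sequence $X=(x_1,\dots,x_n)\in(U\cup\{\perp\})^n$, and its \emph{clients} are the steps $t$ with $x_t\ne\perp$. The stream is fixed in advance. Its length $n$ is public and exceeds a sufficiently large constant. Running times count real arithmetic operations.

\subsection{Online Facility Location and Clustering}

At step $t$, an online algorithm publishes a map $\psi_t:U\to U$, and client $t$ is served by $\psi_t(x_t)$. The \emph{used centers} are the points $\psi_t(x_t)$ over all clients $t$. Our algorithms publish $\psi_t$ before seeing $x_t$; our lower bounds allow $\psi_t$ to depend on $x_t$.

In facility location, the cost is $\sum_t\dist(x_t,\psi_t(x_t))$ plus the opening cost of the set of used centers. Let $\opt=\min_V\{f(V)+\sum_t\dist(x_t,V)\}$. An algorithm is \emph{$A$-competitive} if its expected cost is at most $A\cdot\opt$ on every stream.

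For a constant $p\ge1$, let $\cost^p_X(V)=\sum_t\dist(x_t,V)^p$ and $\opt^{k,p}=\min_{|V|=k}\cost^p_X(V)$. The \emph{connection cost} of an algorithm is $\sum_t\dist(x_t,\psi_t(x_t))^p$.

\subsection{DP and Threshold Tests}

Two streams are \emph{neighbors} if one results from the other by replacing one client with $\perp$. An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-DP} if $\Pr[\mathcal A(X)\in B]\le e^\eps\Pr[\mathcal A(X')\in B]+\delta$ for all neighbors $X,X'$ and all events $B$, where $\mathcal A(X)=(\psi_1,\dots,\psi_n)$. We speak of \emph{pure-DP} if $\delta=0$ and \emph{approximate-DP} otherwise. We assume $\eps\in(0,1]$ and $\delta<1/2$. If $X'$ results from $X$ by removing at most $b$ clients, \emph{group privacy} gives
\begin{equation}\label{eq:group}
\Pr[\mathcal A(X)\in B]\le e^{\eps b}\left(\Pr[\mathcal A(X')\in B]+b\delta\right).
\end{equation}

Our algorithms count votes with the following \emph{test system}. It combines the retirement of records in~\cite{KMS21} with the subsampling argument of~\cite{GKKMS24}. Each client $t$ has a secret coin $Z_t\sim\mathrm{Ber}(q)$. A \emph{test} consists of a set $S$ of clients and an integer threshold $h$. It \emph{passes} with probability $\min\{1,2^{Z(S)-h}\}$, where $Z(S)=\sum_{t\in S}Z_t$. If it passes, all clients in $S$ \emph{retire} and appear in no later test.

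The \emph{transcript} consists of the public randomness and the test outcomes so far. The order and thresholds of the tests may depend only on the transcript. Whether $t\in S$ may depend only on the transcript, $t$ and $x_t$. A pass is \emph{spurious} if $|S|\le h/(4q)$.

\begin{lemma}[Threshold Tests]\label{lem:tests}
For $q\le1/2$, the transcript is $2q$-DP. Given the transcript so far, the next test is a spurious pass with probability at most $e^{-h/3}$.
\end{lemma}

\begin{proof}
Fix a full transcript and all coins except that of the differing client $t$. Let $P_z$ be the probability of the outcomes when $Z_t=z$. Then $P_0$ is also their probability when $x_t=\perp$. Raising $Z_t$ makes no failure more likely, and it at most doubles the probability of the single pass that can involve $t$. Hence $P_1\le2P_0$, and $(1-q)P_0+qP_1\in[(1-q)P_0,(1+q)P_0]\subseteq[e^{-2q}P_0,e^{2q}P_0]$.

For the second claim, fix the transcript so far, which determines $S$, and fix the coins outside $S$. Members of $S$ have appeared only in failed tests, so the likelihood of the transcript is non-increasing in their coins. By Harris's inequality, an increasing and a decreasing function of independent variables are non-positively correlated. The conditional expectation of $2^{Z(S)}$ is therefore at most $(1+q)^{|S|}$. If $|S|\le h/(4q)$, the test passes with probability at most $2^{-h}e^{h/4}\le e^{-h/3}$.
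\end{proof}

\section{Private Online Facility Location in General Metrics}

We now state our first main theorem in full.

\begin{theorem}[Optimal Competitive Ratio]\label{thm:metric}
Let $N\ge n\ge((\ln N)/\eps)^4$, and put
\[
\tau=\frac{\ln n}{\eps},\qquad
\Gamma=\sqrt{\frac{\ln N}{\eps}}+\min\left\{\tau,\ \sqrt{\frac{\tau\ln N}{\ln\tau}}\right\}.
\]
\begin{enumerate}[(i),nosep]
\item There is a polynomial-time $\eps$-DP online algorithm that is $O(\Gamma)$-competitive on every metric with at most $N$ points and arbitrary opening costs.
\item For $\delta\le1/N$, there is a metric with at most $N$ points and uniform opening costs on which every $(\eps,\delta)$-DP online algorithm has ratio $\Omega(\Gamma)$.
\end{enumerate}
\end{theorem}

\subsection{Random Menus}

Fix $\theta\ge1$, which we think of as the number of clients that share a center. Define
\[
s(x,u)=\dist(x,u)+f_u/\theta,\qquad \phi(x)=\min_u s(x,u).
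\]
The function $\phi$ is $1$-Lipschitz, and $\phi(v)\le f_v/\theta$. For each site $u$, independently, let $\xi_u$ be the minimum of $1$ and an exponential variable of rate $\ln N$. Put $g_u(x)=\ln s(x,u)-\xi_u$. The \emph{menu} of $x$ with slack $\sigma\ge0$ is
\[
D_\sigma(x)=\{u: g_u(x)\le \min_w g_w(x)+\sigma\}.
\]

\begin{lemma}[Menus]\label{lem:menu}
Let $\eta\in(0,1/2]$.
\begin{enumerate}[(a),nosep]
\item If $u\in D_\sigma(x)$, then $s(x,u)\le e^{1+\sigma}\phi(x)$.
\item $\E|D_\sigma(x)|\le2N^\sigma$.
\item If $\dist(x,v)\le\eta\phi(v)$, then $D_\sigma(x)\subseteq D_{\sigma+3\eta}(v)$ and $D_\sigma(v)\subseteq D_{\sigma+3\eta}(x)$.
\item If $\sigma\le2$, then $\E f\big(\bigcup_t D_\sigma(x_t)\big)=O\big(N^\sigma(\theta/\eta+N^{3\eta})\big)\cdot\opt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because all shifts lie in $[0,1]$.

For (b), fix $u$ and all other shifts, and let $a=\ln s(x,u)-\min_{w\ne u}g_w(x)$. Then $u\in D_\sigma(x)$ iff $\xi_u\ge a-\sigma$, and $u$ is the unique minimizer iff $\xi_u>a$. If $a<1$, the first event is at most $N^\sigma$ times as likely as the second. If $a\ge1$, the first has probability at most $N^{\sigma-1}$. Summing over $u$ gives (b).

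For (c), we have $s(x,u)/s(v,u)\in[1-\eta,1+\eta]$ for all $u$. So all differences $g_u(x)-g_u(v)$ lie in one interval of length $\ln\frac{1+\eta}{1-\eta}\le3\eta$.

For (d), let $x$ be a client whose optimal center is $v$. If $\dist(x,v)>\eta\phi(v)$, then $\phi(x)\le(1+1/\eta)\dist(x,v)$, and (a) and (b) give $\E f(D_\sigma(x))=O(N^\sigma\theta/\eta)\dist(x,v)$. The menus of all other clients of $v$ lie in $D_{\sigma+3\eta}(v)$. This set has expected size at most $2N^{\sigma+3\eta}$, and each of its sites costs $O(\theta\phi(v))=O(f_v)$.
\end{proof}

\subsection{From Menus to a Competitive Algorithm}

Let $q=\eps/2$ and $\theta_0=\max\{1,\tau/\Gamma\}$. For $j\ge1$, set
\[
M_j=\min\{2^j,\Gamma\},\quad \theta_j=M_j\theta_{j-1},\quad \eta_j=\frac{M_j}{6\Gamma},\quad
h_j=\lceil q\theta_{j-1}+36\eta_j\ln N+9\ln n\rceil .
\]
Let $J$ be the first index with $\theta_J\ge n$. Since $N\ge n$ and $\tau\ge\ln n$, we have $\Gamma\ge\ln n/\sqrt{\ln\ln n}$. Hence
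\begin{equation}\label{eq:J}
J\le\log_2\Gamma+\frac{\ln n}{\ln\Gamma}+2=O(\Gamma).
\end{equation}
We write $\phi_j$ and $D^j_\sigma$ for the objects above with $\theta=\theta_j$. All shifts are public.

\begin{algorithm}[h]
\caption{Private Online Facility Location}\label{alg:metric}
\begin{algorithmic}[1]
\STATE Draw the menus of levels $0,\dots,J$, and set $F_1,\dots,F_J\gets\emptyset$
\FOR{$t=1,\dots,n$}
\FOR{$x\in U$}
\STATE $\ell_t(x)\gets$ the largest $j\ge1$ with $F_j\cap D^j_{9\eta_j}(x)\ne\emptyset$, or $0$ if there is none
\STATE $\psi_t(x)\gets$ the oldest site in that intersection, or a fixed site of $D^0_0(x)$ if $\ell_t(x)=0$
\ENDFOR
\STATE Publish $\psi_t$ and receive $x_t$
\STATE If $x_t\ne\perp$ and $\ell_t(x_t)<J$, client $t$ becomes a \emph{voter} at level $\ell_t(x_t)+1$
\FOR{$j=1,\dots,J$ and $u\in U\setminus F_j$}
\STATE $S\gets$ the unretired level-$j$ voters $t'$ with $u\in D^j_{3\eta_j}(x_{t'})$
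\STATE Run the test $(S,h_j)$; if it passes, add $u$ to $F_j$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The maps of Algorithm~\ref{alg:metric} are functions of the transcript, so it is $\eps$-DP by Lemma~\ref{lem:tests}. It clearly runs in polynomial time. It is also stable: $\psi_t(x)$ changes only when the level of $x$ rises, hence at most $J$ times.

For the analysis, give each client a \emph{budget}. A level-$j$ voter $t$ gets $b_t=M_j\phi_j(x_t)$, which is at least $\phi_{j-1}(x_t)$. A client served at level $J$ gets $b_t=\phi_J(x_t)$.

\begin{lemma}[Total Budget]\label{lem:budget}
$\E\sum_t b_t=O(\Gamma)\cdot\opt$.
\end{lemma}

\begin{proof}
Fix an optimal center $v$ and consider its clients. Those served at level $J$ have $b_t\le\dist(x_t,v)+f_v/n$. Call a point $x$ \emph{$j$-inner} if $\dist(x,v)\le\eta_j\phi_j(v)$. A level-$j$ voter that is not $j$-inner has
\[
b_t\le M_j(1+1/\eta_j)\dist(x_t,v)\le7\Gamma\dist(x_t,v).
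\]
A level-$j$ voter that is $j$-inner has $b_t\le2M_j\phi_j(v)\le2f_v/\theta_{j-1}$.

We claim that the expected number of voters of the last kind is at most $h_j/q$. Take $w\in D^j_0(v)$. By Lemma~\ref{lem:menu}(c), all $j$-inner points $x,x'$ satisfy
\[
w\in D^j_{3\eta_j}(x)\subseteq D^j_{6\eta_j}(v)\subseteq D^j_{9\eta_j}(x').
\]
Once $F_j$ meets $D^j_{6\eta_j}(v)$, every later $j$-inner client has level at least $j$, and so does not vote at level $j$. Until then, no $j$-inner level-$j$ voter retires, and all of them appear in the test for $w$. That test surely passes once $h_j$ of them have $Z_t=1$. So at most $h_j$ such voters ever have $Z_t=1$. The coin $Z_t$ is independent of whether $t$ becomes such a voter, and the claim follows.

Finally, $\theta_{j-1}\ge2^{j-1}\theta_0$, and $M_j/\theta_{j-1}\le2^{3-j}$ because consecutive $M_j$ differ by a factor of at most $2$. Together with \eqref{eq:J}, this gives
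\[
\sum_{j=1}^J\frac{h_j}{q}\cdot\frac{2f_v}{\theta_{j-1}}
=O\left(J+\frac{\ln N}{\eps\Gamma}+\frac{\tau}{\theta_0}\right)f_v=O(\Gamma)f_v.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}(i)]
By Lemma~\ref{lem:menu}(a), client $t$ travels distance $O(b_t)$. It remains to bound the opening costs of three kinds of used sites.

\paragraph{Sites added by a non-spurious pass.}
Suppose $u$ enters $F_j$ through a set $S$ with $|S|>h_j/(4q)\ge\theta_{j-1}/4$. By Lemma~\ref{lem:menu}(a), every $t\in S$ has $f_u=O(\theta_j\phi_j(x_t))=O(\theta_{j-1}b_t)$. Hence $f_u=O(\sum_{t\in S}b_t)$. The sets of passing tests are disjoint, so these sites cost $O(\sum_tb_t)$ in total.

\paragraph{Sites added by a spurious pass.}
Given the shifts, a site enters $F_j$ in this way with probability at most $ne^{-h_j/3}\le n^{-2}N^{-12\eta_j}$. It can be used at level $j$ only if it lies in $\bigcup_tD^j_{9\eta_j}(x_t)$. Since $\theta_j/\eta_j=6\Gamma\theta_{j-1}\le6\Gamma n$, Lemma~\ref{lem:menu}(d) bounds the expected cost of that union by $O(N^{12\eta_j}\Gamma n)\opt$. The $J\le n$ levels thus contribute $O(\Gamma)\opt$.

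\paragraph{Sites used at level $0$.}
If $\theta_0=1$, the site of client $t$ costs $O(\phi_0(x_t))=O(b_t)$. Otherwise $\tau>\Gamma$, which forces $\Gamma^2\ge\tau\ln N/\ln\tau\ge\tau$. Apply Lemma~\ref{lem:menu}(d) with $\sigma=0$ and $\eta=\ln\tau/(6\ln N)$. We have $\theta_0/\eta\le6\Gamma$ and $N^{3\eta}=\sqrt\tau\le\Gamma$, so the expected cost is $O(\Gamma)\opt$.

Lemma~\ref{lem:budget} now completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

\paragraph{The Schedule.}
Let $H=\lfloor\frac12\log_2n\rfloor$ and $b=\lfloor H/(2000\eps)\rfloor$. Then $b=\Theta(\tau)$ and $b\le\tau\le n^{1/4}$. Take a complete binary tree with $H$ levels. Give each node a block of $b$ consecutive time steps, and arrange the blocks in the in-order of the tree. They fit within $n$ steps.

Draw $\omega\in\{\pm1\}^H$ uniformly. It defines a path $a_1,\dots,a_H$ from the root, which turns left after $a_s$ if $\omega_s=1$ and right otherwise. Every block $a_s$ with $\omega_s=-1$ precedes every block $a_{s'}$ with $\omega_{s'}=1$. For each $i\in[b]$, draw $s_i\in[H]$ uniformly and independently, and let $t_i$ be the $i$th step of block $a_{s_i}$. Call $i$ \emph{present} if $\omega_{s_i}=1$.

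\begin{lemma}[Hiding Clients]\label{lem:hide}
Fix an $(\eps,1/n)$-DP online algorithm, points $y_1,\dots,y_b\in U\cup\{\perp\}$, an index $i$, and a set $B$ of maps. Let $\pi$ be the probability that $\psi_{t_i}\in B$ on the all-$\perp$ stream. Let $X$ have $y_{i'}$ at time $t_{i'}$ for every present $i'$, and $\perp$ elsewhere. Then, on $X$,
\[
\Pr[i\text{ is present and }\psi_{t_i}\in B]\ge\frac1e\left(\frac\pi2-\frac1{12}\right).
\]
\end{lemma}

\begin{proof}
Run the algorithm on $X$ with $y_i$ removed, and let $P$ be the probability of the event in this run. By DP, it suffices to show $P-1/n\ge\pi/2-1/12$. Let $\chi_s$ indicate that the map at the $i$th step of block $a_s$ lies in $B$. The run and $\omega$ are independent of $s_i$, so $P=\frac1H\E\sum_s\one[\omega_s=1]\chi_s$.

If $\omega_s=-1$, no client has arrived by the end of block $a_s$. Also, $a_s$ is independent of $\omega_s$. Hence $\frac1H\E\sum_s\one[\omega_s=-1]\chi_s=\pi/2$, and
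\[
P=\frac\pi2+\frac{\E Y}{H},\qquad\text{where }Y=\sum_s\omega_s\chi_s .
\]
Suppose that $Y$ is instead computed from a run on the all-$\perp$ stream. The maps are then independent of $\omega$, and given the maps, $\chi_s$ depends only on $\omega_1,\dots,\omega_{s-1}$. Azuma's inequality gives $\Pr[Y<-H/24]\le e^{-H/1152}$. Apply \eqref{eq:group} to each fixed schedule. In the actual run, the probability of $Y<-H/24$ is at most $e^{H/2000}(e^{-H/1152}+b/n)=o(1)$. Since $Y\ge-H$, we get $\E Y/H\ge-1/24-o(1)$.
\end{proof}

\paragraph{The Metric.}
For all $D,g\ge3$ there is a connected $D$-regular graph of girth at least $g$ on at most $4D^g$ vertices~\cite{ES63}. We take $g=2r+3$ for an integer $r\ge0$ and use the shortest-path metric. Let $x$ be a neighbor of $v$ and let $\psi$ be a map. Call $x$ \emph{far} if $\dist(x,\psi(x))>r$. Otherwise call it \emph{inward} if $\dist(v,\psi(x))<\dist(x,\psi(x))$, and \emph{outward} if not. We use two facts, as in~\cite{Man24}.
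\begin{enumerate}[nosep]
\item[(G1)] Given $x$ and $\psi$, at most one neighbor $v$ makes $x$ inward. Otherwise there would be two shortest paths from $x$ to $\psi(x)$, and so a cycle of length at most $2r$.
\item[(G2)] Distinct outward neighbors of $v$ have distinct images, even under different maps. Otherwise their shortest paths to the common image, which avoid $v$, would yield a cycle through $v$ of length at most $2r+2$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:metric}(ii)]
We treat the two terms of $\Gamma$ separately.

\paragraph{The second term.}
Let $D=b$, and let $r\ge0$ be maximal with $4b^{2r+3}\le N$. Then $r+1=\Omega(\ln N/\ln\tau)$. Give every vertex the opening cost
\[
m=\min\left\{\lfloor b/2\rfloor,\ \left\lceil\sqrt{b(r+1)}\right\rceil\right\}.
\]
We show that the ratio is $\Omega(m)$. Let $\alpha_i$ be the probability that, on the all-$\perp$ stream, a uniform vertex is far under $\psi_{t_i}$.

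Suppose that at least $b/2$ indices have $\alpha_i\ge1/3$. Let all $y_i$ equal the same uniform vertex. Average Lemma~\ref{lem:hide} over this vertex: each of these indices is present and far with probability at least $1/(12e)$. The expected cost is $\Omega(b(r+1))=\Omega(m^2)$, while $\opt\le m$.

Otherwise, choose $m$ indices with $\alpha_i<1/3$. Let their points $y_i$ be distinct random neighbors of a uniform vertex $v$, and let the other $y_i$ be $\perp$. Each $(v,y_i)$ is a uniform directed edge. By (G1), on the all-$\perp$ stream $y_i$ is outward under $\psi_{t_i}$ with probability at least $1-1/3-1/b\ge1/3$. Averaging Lemma~\ref{lem:hide}, the expected number of present outward clients is at least $m/(12e)$. By (G2), the expected cost is $\Omega(m^2)$, while $\opt\le2m$.

\paragraph{The first term.}
If $\sqrt{\ln N/\eps}\le20\tau$, the first term is at most $20$ times the second, because $\tau/\ln\tau\ge1/\eps$. Otherwise we use the packing argument of~\cite{Man24}. Let $m=\lfloor\frac1{10}\sqrt{\ln N/\eps}\rfloor\ge\tau$, $r=m$ and $D=\lceil8e^{\eps m}\rceil$. Then $m\le n\le D$. Also $\ln D\le2\eps m$, so $4D^{2r+3}\le N$.

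Use opening cost $m$, and let $m$ distinct random neighbors of a uniform vertex arrive at times $1,\dots,m$. Under maps computed from the all-$\perp$ stream, at least half of them are inward with probability at most $2/D$, by (G1) and Markov's inequality. In the actual run this probability is at most $e^{\eps m}(2/D+m/N)\le1/2$, by \eqref{eq:group}. Every far or outward client accounts for cost at least $m$. The expected cost is $\Omega(m^2)$, while $\opt\le2m$.
\end{proof}

\section{Private Online Clustering in Euclidean Space}

Now let $U=\R^d$. For $C\in[1,\sqrt d]$, define
\[
\mu(C)=\frac{d}{\eps C^2}\quad\text{for pure-DP},\qquad
\mu(C)=\frac{\sqrt d}{\eps C}\quad\text{for approximate-DP}.
\]
The notation $\tO$ hides factors polylogarithmic in $nd$, and in $1/\delta$ when $\delta>0$. Constants may depend on $p$.

\begin{theorem}[Ratio versus Number of Centers]\label{thm:euclid}
Let $C\in[1,\sqrt d]$.
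\begin{enumerate}[(i),nosep]
\item Given a public $L>0$, there is an $(\eps,\delta)$-DP online algorithm with the following guarantee. If $\opt^{k,p}\ge L$, then with probability $1-1/n$ it uses $\tO(\lambda k\mu(C))$ centers and has connection cost $\tO(\lambda C^p)\cdot\opt^{k,p}$, where $\lambda=\log_2(2\opt^{k,p}/L)$. For $\delta>0$ it runs in polynomial time.
\item There are constants $c,c'>0$ such that the following holds when $\eps\mu(C)\ge c\ln(2d/\eps)$, $\delta\le\eps^3/(100d^2)$ and $n\ge k\mu(C)$. No $(\eps,\delta)$-DP algorithm, with probability $0.9$ on every stream with $1\le\opt^{k,p}\le cnd^{p/2}$, uses at most $c'k\mu(C)$ centers and has connection cost at most $c'C^p\opt^{k,p}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Euclidean Facility Location]\label{cor:fl}
Let $n\ge d$, $\eps\ge d^{-1/3}$ and $\delta\le\eps^3/(100d^2)$. With uniform opening costs, the optimal competitive ratio in $\R^d$ is $\tilde\Theta((d/\eps)^{1/3})$ for pure-DP and $\tilde\Theta(d^{1/4}/\sqrt\eps)$ for approximate-DP.
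\end{corollary}

\subsection{From Locating One Cluster to Online Clustering}

The following primitive plays the role that dense balls play in~\cite{CDG+26}. It is proved in Appendix~\ref{app:locate}.

\begin{lemma}[Locator]\label{lem:locate}
For some $m=\tO(\mu(C))$ and every $\Delta>0$, there is an $(\eps,\delta)$-DP algorithm that takes a multiset $S$ and outputs a map $g:\R^d\to\R^d$ with the following property. Fix $S\subseteq Y$, where $|S|\ge m$, $|Y|\le n$ and $Y$ has diameter at most $\Delta$. With probability $1-n^{-5}$, the map $g$ is constant on $Y$, and $\|g(y)-y\|\le3C\Delta$ for all $y\in Y$. For $\delta>0$ the algorithm runs in polynomial time.
\end{lemma}

We first fix a uniform opening cost $f$.

\begin{lemma}[Fixed Opening Cost]\label{lem:bifactor}
There is an $(\eps,\delta)$-DP online algorithm such that, for every stream $X$ and every nonempty finite $V\subset\R^d$, with probability $1-n^{-3}$,
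\[
\text{connection cost}+f\cdot\#\{\text{used centers}\}\le\alpha\cdot\cost^p_X(V)+\beta f|V|,
\]
where $\alpha=\tO(C^p)$ and $\beta=\tO(\mu(C))$. The left side is always $O(nf)$.
\end{lemma}

\begin{proof}
Rescale so that $f=1$. We may assume $|V|\le n$. Let $J=\lceil\log_2n\rceil$, $K=\lceil7\log_2n\rceil$ and $\Delta_j=2^{-j/p}/C$.

\paragraph{Buckets.}
In place of menus we use locality-sensitive hashing~\cite{DIIM04}, which was applied to private clustering in~\cite{NS18}. For each level $j\in[J]$, draw $K$ independent public hash functions. Each one concatenates $K$ independent values $\lfloor2\langle a,x\rangle/\Delta_j+\zeta\rfloor$, with $a\sim\cN(0,I)$ and $\zeta$ uniform in $[0,1]$, and applies a universal hash into $[n^7]$. One such value agrees on points at distance more than $\Delta_j$ with probability at most $1/2$. It separates points at distance $r$ with probability at most $2r/\Delta_j$. So a hash function merges points at distance more than $\Delta_j$ with probability at most $2n^{-7}$, and points at distance at most $\Delta_j/(4K)$ with probability at least $1/2$. A \emph{bucket} is the preimage of a hash value. Every point lies in $K$ buckets per level.

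\paragraph{Algorithm.}
Use the $(\eps/2,\delta)$-DP locator, with sample size $m$. Set $q=\eps/4$ and $h_j=\lceil4q(2^j+m)+39\ln n\rceil$. All buckets start closed. At each step:
\begin{enumerate}[nosep]
\item The level of $x$ is the largest $j$ such that $x$ lies in an open level-$j$ bucket, or $0$ if there is none. Let $\psi_t(x)=g(x)$, where $g$ is the map of the oldest such bucket. If the level is $0$, or if $\|g(x)-x\|>3C\Delta_j$, let $\psi_t(x)=x$ instead.
\item An arriving client of level $j-1<J$ votes in one of its $K$ level-$j$ buckets, chosen by a fresh public random index.
\item Each closed level-$j$ bucket tests its set of voters with threshold $h_j$. If the test passes, the bucket opens, and its map $g$ is the output of the locator on these voters with $\Delta=\Delta_j$.
\end{enumerate}
Each client costs $O(1)$ in every execution.

\paragraph{Privacy.}
The tests do not depend on the outputs of the locators, and their transcript is $\eps/2$-DP. Given the transcript, an extra client changes the input of at most one locator, by one point. Composition gives $(\eps,\delta)$-DP.

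\paragraph{Utility.}
Call a client \emph{$j$-inner for $v$} if $v$ is its nearest point of $V$ and lies within distance $\Delta_j/(4K)$. By union bounds, each of the following fails with probability at most $n^{-4}$:
\begin{itemize}[nosep]
\item The clients in any level-$j$ bucket have diameter at most $\Delta_j$.
\item Every client that is $j$-inner for $v$ shares a level-$j$ bucket with $v$.
\item None of the at most $n^9$ tests is a spurious pass.
\end{itemize}
When these hold, every open level-$j$ bucket has more than $2^j+m$ voters. Except with probability $n^{-4}$, all of the at most $n$ locators then succeed, with $Y$ the set of all clients of the stream in the bucket.

Give a client of level $j$ the budget $2^{-j}$. Its connection cost is at most $3^p$ times its budget, and a client of level $0$ pays for its own center. Each open bucket yields at most one used center, which the budgets of its voters pay for. So it suffices to bound the total budget.

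Clients of level $J$ contribute at most $1$ in total. A level-$j$ voter that is not $j$-inner has budget $2(C\Delta_j)^p\le2(4KC)^p\dist(x_t,V)^p$. Now condition on hash functions that satisfy the second item, and consider the level-$j$ voters that are $j$-inner for $v$. Given the past, each has $Z_t=1$ and votes in a bucket of $v$ with probability at least $q/K$. This can occur at most $Kh_j$ times, because votes go only to closed buckets. By a Chernoff bound, there are at most $\lceil4K^2h_j/q\rceil$ such voters, except with probability $e^{-h_j}\le n^{-39}$. Summing over $j$, they contribute $\tO(m+1/\eps)=\tO(\mu(C))$ for each $v\in V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(i)]
We double the opening cost in phases, as in~\cite{COP03,LSS16}. Phase $i\ge0$ runs a fresh $(\eps/2,\delta/n)$-DP copy of Lemma~\ref{lem:bifactor} on the remaining stream, with $f_i=2^iL/(\beta k)$. Given the maps, the number of centers used so far in the phase has sensitivity $1$. We monitor it with the $\eps/2$-DP AboveThreshold algorithm~\cite{DR14} at threshold $3\beta k$, and end the phase when the monitor fires. With probability $1-n^{-3}$, the monitor has error $O((\log n)/\eps)$, which we may assume is less than $\beta-1$. So a phase uses at most $4\beta k$ centers, and it ends only after using more than $2\beta k$.

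Given its starting time, each phase is $(\eps,\delta/n)$-DP. Only the phase that contains the differing client is affected by it. Summing over the at most $n$ possible starting times of that phase gives $(\eps,\delta)$-DP.

Take $V$ to be an optimal set of $k$ centers. The guarantees of all of the at most $n$ phases hold with probability $1-2n^{-2}$. A phase with $f_i\ge\alpha\,\opt^{k,p}/(\beta k)$ uses at most $2\beta k$ centers, so it is the last. Hence there are $O(\lambda+\log\alpha)$ phases, and each has connection cost at most $\alpha\,\opt^{k,p}+\beta kf_i\le3\alpha\,\opt^{k,p}$.
\end{proof}

\subsection{Matching Lower Bounds}

A \emph{Gaussian cluster} consists of points $x_i=v+z_i$ for $i\in[m]$, where $v\sim\cN(0,\sigma^2I)$ and the $z_i\sim\cN(0,I)$ are independent. Let $\rho=C\sqrt d$. Clients $i\ne j$ \emph{collide} if $\psi_i(x_i)=\psi_j(x_j)$ and this point is within $\rho$ of both. In the next lemma, proved in Appendix~\ref{app:collide}, all maps may depend on the entire input.

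\begin{lemma}[No Collisions]\label{lem:collide}
There are constants $c>1>c_1>0$ such that the following holds when $\eps\mu(C)\ge c\ln(2d/\eps)$ and $\delta\le\eps^3/(100d^2)$. The number $m=\lfloor c_1\mu(C)\rfloor$ is at least $2$, and for all sufficiently large $\sigma$, every $(\eps,\delta)$-DP algorithm creates a collision in a Gaussian cluster with probability less than $1/5$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(ii)]
Take $k$ independent Gaussian clusters of size $m$, and let $\sigma\to\infty$. By Markov's inequality, $\opt^{k,p}=O(kmd^{p/2})$ with probability $0.9$. Under any $k$ centers, at least $k/2$ disjoint pairs of clients share a center. The expected number of pairs at distance less than $2$ is $km^2e^{-\Omega(d)}+o(1)\le k/100$, since $d\ge\eps\mu(C)$ and $c$ is large. So $\opt^{k,p}\ge1$ with probability $0.98$.

Suppose that the algorithm exists, with $c'$ small. Then with probability at least $0.78$, it uses at most $km/4$ centers and sends at most $km/4$ clients farther than $\rho$. With probability $1-o(1)$, no point is within $\rho$ of two different clusters. A cluster with no collision then accounts for $m$ centers or far clients of its own. So at least half of the clusters have a collision, and some fixed cluster has one with probability more than $1/5$. Treating the other clusters as part of the algorithm contradicts Lemma~\ref{lem:collide}.
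\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fl}]
Choose $C$ with $\mu(C)=C$. This is the claimed ratio, and it lies in $[1,\sqrt d]$. The upper bound is Lemma~\ref{lem:bifactor} with $p=1$; the failure event adds $O(f/n^2)$ to the expected cost.

For the lower bound, we may assume that $d$ is large. Then $\eps C\ge d^{1/12}$, so Lemma~\ref{lem:collide} applies. Rescale so that $f=\rho$, and take one Gaussian cluster. We have $\E\,\opt\le\rho+m\sqrt d\le2\rho$. If there is no collision, each client accounts for cost at least $\rho$. The ratio is therefore at least $2m/5=\Omega(C)$.
\end{proof}

\section{Conclusion and Open Questions}

When centers are published through a map, private online facility location and clustering admit purely multiplicative guarantees, and we have determined how good these can be. Several questions remain.
\begin{itemize}[nosep]
\item \textbf{Efficient Pure-DP in $\R^d$:} Our pure-DP locator uses a random code. Can the ratio $\tO(d^{1/3})$ be reached in polynomial time?
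\item \textbf{Approximate-DP in Very Large Metrics:} Our proof of the term $\sqrt{\ln N/\eps}$ needs very small $\delta$. Is this term necessary when $\delta=1/\mathrm{poly}(n)$ and $N$ is much larger than $n$?
\item \textbf{Adaptive Streams:} Our utility proofs assume that the stream does not depend on the published maps. What is the optimal ratio when it does?
\end{itemize}

\appendix

\section{Locators: Proof of Lemma~\ref{lem:locate}}\label{app:locate}

Rescale so that $\Delta=1$, and let $\gamma=n^{-5}/4$. We use the Laplace, Gaussian and exponential mechanisms~\cite{DR14}.

\paragraph{Pure-DP.}
The construction uses random binning, as in Slepian--Wolf coding~\cite{SW73}. Let $\kappa=d/C^2$. For $r\ge C$ and $t\ge0$, put
\[
r^{(t)}=\min\Big\{r+1,\ \big(r^2+1+2rt/\sqrt d\big)^{1/2}\Big\}.
\]
A uniform point of the unit ball has inner product more than $t/\sqrt d$ with a fixed unit vector with probability at most $e^{-t^2/2}$. Hence, if $\|y-y'\|\le1$, all but an $e^{-t^2/2}$ fraction of the ball $B(y,r)$ lies in $B(y',r^{(t)})$. Moreover,
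\begin{equation}\label{eq:vol}
(r^{(t)}/r)^d\le e^{\kappa/2+t\sqrt\kappa}\le e^{\kappa+t^2/2}.
\end{equation}

Let $P$ be a public Poisson process of constant intensity on $\R^d$. Write $\nu(r)$ for its expected number of points in a ball of radius $r$, and choose the intensity so that $\nu(C)=2\ln(1/\gamma)$. Define
\[
r_1=C^{(t_1)},\quad e^{t_1^2/2}=2n,\qquad\qquad r_2=r_1^{(t_2)},\quad e^{t_2^2/2}=n^2\nu(r_1)/\gamma .
\]
Color the points of $P$ publicly, independently and uniformly with $Q=\lceil(n\nu(r_2))^2/\gamma\rceil$ colors. By \eqref{eq:vol}, $\ln Q=O(\kappa+\ln n)$. The score of a color is the number of points of $S$ within $r_1$ of a point of that color. Select a color by the $\eps$-DP exponential mechanism, and let $g(x)$ be the nearest point of that color to $x$.

Each of the following holds with probability at least $1-\gamma$.
\begin{enumerate}[nosep]
\item Some point of $P$ is within $r_1$ of all of $Y$. Indeed, $\bigcap_{y\in Y}B(y,r_1)$ contains at least half of a ball of radius $C$.
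\item Every point of $P$ within $r_1$ of some point of $Y$ is within $r_2$ of all of $Y$. The expected number of exceptions is at most $n^2\nu(r_1)e^{-t_2^2/2}=\gamma$.
\item The points of $P$ in $\bigcup_{y\in Y}B(y,r_2)$ have distinct colors. The expected number of equally colored pairs is at most $(n\nu(r_2))^2/Q\le\gamma$.
\end{enumerate}
Let $m=\lceil2\ln(Q/\gamma)/\eps\rceil=\tO(\mu(C))$. By item 1, some color has score at least $m$, so the selected color has positive score except with probability $Qe^{-\eps m/2}\le\gamma$. By item 2, some point $u$ of that color is within $r_2\le3C$ of all of $Y$. By item 3, $g(y)=u$ for all $y\in Y$.

\paragraph{Approximate-DP.}
This case is known from private averaging~\cite{TCKMS22,AL22}; we include a short proof. Give $x\in S$ the weight
\[
w(x)=\big(|\{y\in S:\|x-y\|\le1\}|-|S|/2\big)_+ .
\]
Let $T(S)=\sum_xw(x)/|S|$, with $T(\emptyset)=0$. When $T(S)>0$, let $a(S)$ be the weighted mean.

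Let $S'$ be $S$ with one point added, with weights $w'$. The old weights change by at most $1/2$ each, and the new weight is at most $|S'|/2$. So $\|w'-w\|_1\le|S'|$. As $T(S)\le|S|/2$, this gives $|T(S')-T(S)|\le2$. Any two points that have positive weight in $S$ or in $S'$ are within distance $1$ of a common point, by counting. So if $T(S)$ and $T(S')$ are both positive,
\[
\|a(S')-a(S)\|=\frac{\big\|\sum_x(w'(x)-w(x))(x-a(S))\big\|}{|S'|\,T(S')}\le\frac{2}{T(S')}.
\]

Let $m$ be a large constant times $\mu(C)\ln(n/\delta)$. If $T(S)+\mathrm{Lap}(4/\eps)<m/4$ or $T(S)=0$, output the identity map. Otherwise output the constant map whose value is $a(S)$ plus the noise of the $(\eps/2,\delta)$-DP Gaussian mechanism for sensitivity $16/m$.

If $T(S')<m/8$, both runs output the identity except with probability $\delta$. Otherwise the sensitivity bound holds, and composition gives $(\eps,\delta)$-DP. If $S$ has diameter at most $1$, then $T(S)=|S|/2$ and $a(S)$ is the mean of $S$. For $|S|\ge m$, except with probability $2\gamma$, the check succeeds and the noise has norm $O(\sqrt{d\ln n\ln(2/\delta)}/(\eps m))\le C$. \qed

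\section{Collisions: Proof of Lemma~\ref{lem:collide}}\label{app:collide}

Suppose that a collision occurs with probability at least $1/5$. Then some pair, say clients $1$ and $2$, collides with probability at least $2/(5m^2)$. Call this event $E$, and on $E$ let $u$ be the common center. We show that
\begin{equation}\label{eq:goal}
\eps\mu(C)=O(\eps m+\ln m).
\end{equation}
Since $m\le c_1\mu(C)\le d/\eps$, this is a contradiction for small $c_1$ and large $c$. A large $c$ also ensures $m\ge2$. Below, $o(1)$ refers to $\sigma\to\infty$ and is uniform over algorithms.

\paragraph{Pure-DP.}
Compute the maps from the all-$\perp$ stream instead. By \eqref{eq:group}, $\Pr[E]\ge2e^{-\eps m}/(5m^2)$. The maps are now independent of the points, so we may fix them. Let $w(y)=e^{-a\|y\|^2}$ with $a=1/(8C^2)$. By the AM--GM inequality,
\[
\Pr[E]\le\frac12\E\left[\one_E\frac{w(x_2-u)}{w(x_1-u)}\right]+\frac12\E\left[\one_E\frac{w(x_1-u)}{w(x_2-u)}\right].
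\]
Consider the first expectation; the second is symmetric. Its integrand is at most $e^{a\rho^2}$. The law of $(x_1,x_2)$ is within total variation distance $o(1)$ of the law of $(x_1,x_1+\sqrt2z)$, where $z\sim\cN(0,I)$ is independent. On $E$, the vector $y=x_1-u=x_1-\psi_1(x_1)$ depends only on $x_1$ and has norm at most $\rho$. For every such $y$,
\[
\frac{\E\,w(y+\sqrt2z)}{w(y)}=(1+4a)^{-d/2}\exp\left(\frac{4a^2\|y\|^2}{1+4a}\right)\le e^{-ad+4a^2\rho^2}=e^{-d/(16C^2)}.
\]
So $\Pr[E]\le e^{-d/(16C^2)}+o(1)$, which gives \eqref{eq:goal}.

\paragraph{Approximate-DP.}
We adapt the fingerprinting method~\cite{BUV14,PTU24}. The output contains no explicit estimate of $v$, so we use clients $1$ and $2$ to extract one.

Run the algorithm with $x_1,x_2$ replaced by $\perp$, and keep the definition of $E$. Since $m\le\sqrt d/\eps$, we have $\delta\le1/(100m^3\sqrt d)$. By \eqref{eq:group}, $\pi:=\Pr[E]\ge1/(30m^2)$. Let $\ell=\ln(e/\pi)=O(\ln m)$. We may assume $\ell\le d$, since otherwise \eqref{eq:goal} is immediate. Put $W=\one_E\cdot(u-v)$, so that $\|W\|\le\one_E(\rho+\|z_1\|)$.

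Given $x_1,\dots,x_m$ and the maps, $E$ and $u$ are determined. The vector $v$ is then Gaussian with mean $\hat v=\sum_ix_i/m'$ and covariance $I/m'$, where $m'=m+\sigma^{-2}$. Since $\sum_iz_i=m'(\hat v-v)+v/\sigma^2$,
\begin{equation}\label{eq:fp}
\sum_{i=1}^m\E\langle W,z_i\rangle=\pi d+o(1).
\end{equation}

To bound the left side, we use a fact obtained by integrating tails. If $a\ge0$ and $\Pr[G>a+t]\le e^{-t^2/2}$ for all $t\ge0$, then $\E[\one_EG_+^2]=O(\pi(a^2+\ell))$. Taking $G=\|z_1\|$ and $a=\sqrt d$ gives $\E\|W\|^2=O(\pi\rho^2)$. By Cauchy--Schwarz, $\E\|W\|=O(\pi\rho)$.

First let $i=1$. On $E$ we have $W=\psi_2(x_2)-v$, and the vector $\psi_2(x_2)-v$ is independent of $z_1$. So the component $G$ of $z_1$ in its direction is standard normal. The fact above and Cauchy--Schwarz give $\E\langle W,z_1\rangle\le O(\pi\rho\sqrt\ell)$. The case $i=2$ is symmetric.

Now let $i\ge3$. Define $W'$ like $W$, from a run in which $x_i$ is also replaced by $\perp$. Put $Y=\langle W,z_i\rangle$ and $Y'=\langle W',z_i\rangle$. Given $v,z_1,\dots,z_m$, the two runs have neighboring inputs, and both $|Y|$ and $|Y'|$ are at most $(\rho+\|z_1\|)\|z_i\|$. This bound has expectation at most $2\rho\sqrt d$. Integrating the DP inequality therefore gives
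\[
\E Y_+\le e^\eps\,\E Y'_++2\delta\rho\sqrt d,\qquad
\E Y_-\ge e^{-\eps}\,\E Y'_--2\delta\rho\sqrt d,\qquad
\E\|W'\|\le e^\eps\,\E\|W\|+2\delta\rho .
\]
As $W'$ is independent of $z_i$, we have $\E Y'_+=\E Y'_-\le\E\|W'\|$. Hence $\E Y\le O(\eps\pi\rho+\delta\rho\sqrt d)$.

Substitute these bounds into \eqref{eq:fp} and use $m\delta\sqrt d\le\pi$. We obtain $\pi d=O(\pi\rho(\sqrt\ell+\eps m))$. Since $d/\rho=\sqrt d/C=\eps\mu(C)$, this gives \eqref{eq:goal}. \qed

\end{document}
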